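# The Price of the Initial Singularity in Diffusion Models: A Tight Memory–Query Tradeoff for Plug-and-Play Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Many diffusion models are trained only up to a time $1-\varepsilon$ at which some signal survives, so pure noise is the wrong starting point. Plug-and-play methods add a module that supplies the missing first step. We determine the worst-case cost of this repair. For data of bounded norm and a uniformly accurate denoiser, we find the optimal number $Q$ of network evaluations for every module size of $S$ bits, up to polynomial factors in the dimension. The answer is given by Shannon's cone bound for the Gaussian channel. If $C$ is the capacity of the channel from the image to the last trained state, then at small terminal signal-to-noise ratio
$$\log Q\approx\frac{(C-\log S)_+^2}{4C}.$$
Thus training-free repair costs about $e^{C/4}$ evaluations, the fourth root of the cost of importance sampling, and polynomial-query repair needs a module of about $e^{C}$ bits. The lower bound covers all modules and all adaptive samplers. A Metropolis chain started from stored training images attains it.

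## 1. Introduction

A diffusion model should start sampling at $t=1$, where the state is pure noise. The usual noise-prediction formula is singular there, and many models stop training at $t=1-\varepsilon$. Starting from pure noise at that time biases the output, most visibly toward medium brightness [1, 2].

Zhang, Yin, Li and Xie [1] showed that the singularity is removable in principle. They proposed SingDiffusion, a separately trained module that takes one Gaussian step from $1$ to $1-\varepsilon$ and leaves the main network untouched. Their error bound vanishes as $\varepsilon\to0$ for fixed data. For a pre-trained model, however, $\varepsilon$ is fixed and the dimension $d$ is large. How large must a module be to make the first step correct? How much of its work can be done by calling the frozen network instead?

We answer both questions. Let $\lambda(s)$ be the smallest value, over circular cones around a clean image of maximal norm, of
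$$\Pr[\text{the noised image leaves the cone}]+s\cdot\Pr[\text{pure noise enters the cone}].$$
We prove that with an $S$-bit module, the optimal number of network evaluations is
$$\frac1{\lambda(S+1)},$$
up to polynomial factors. The statement is non-asymptotic and holds for every $S$, so it gives the exact exponent along the whole tradeoff curve.

For the lower bound, we construct data for which a query at any trained time reveals only the images inside one cone. For the upper bound, we add a small, data-independent component to the target. This leaves a Metropolis chain with at most $s$ modes that relax much more slowly than $\lambda(s)$, and about $s$ stored images suffice to initialize those modes.

## 2. Related Work

### 2.1 Repairing the first step

Offset noise [3] and zero terminal signal-to-noise ratio (SNR) [2] require fine-tuning. SingDiffusion [1] and One More Step [4] train an extra module, and Everaert et al. [5] fit a simple model of the leaked signal. These works show empirical gains, but do not determine the resources needed for a correct first step.

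### 2.2 Query complexity of diffusion sampling

Xun and Price [6] used hidden random codebooks to prove that $\widetilde\Omega(\sqrt d)$ score queries are necessary. Later work studies the dependence on score accuracy [7, 8]. In these results arbitrarily high noise levels are available, and the complexity is polynomial.

The sparse-codebook argument in [6] already points to exponential hardness when the informative noise level is missing. Its oracle may be badly wrong away from the data, and it does not treat stored information. We also use a random codebook, but hide it from a uniformly accurate network. Hiding a narrow component behind a broad one appears in [9]. Removing advice by guessing it is a standard technique [10].

### 2.3 Markov chains and the Gaussian channel

At small SNR, the general Poincaré bound for Gaussian convolutions [11] gives a relaxation time of about $e^{8C}$. Importance sampling from pure noise needs about $e^C$ draws in the worst case [12].

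Our sampler combines defensive mixtures [13], decomposition of Dirichlet forms [9, 14], and data-based initialization under a higher-order spectral gap, due to Koehler, Lee and Vuong [15]. The new ingredient is a sharp count of the slow modes. The cone bound and its exponent are Shannon's [16], and the auxiliary density in Lemma 2 follows Polyanskiy [17]. That about $e^C$ stored samples suffice without any queries is the channel resolvability theorem [18].

## 3. Method

We first fix the model and state the tradeoff. We then describe the hard instance and the optimal sampler. All proofs are in the supplementary material.

### 3.1 Preliminaries

Let $d\ge3$, and let the data law $\mu$ be supported in $\{y\in\mathbb R^d:|y|^2\le d\}$. The forward process is $x_t=\alpha_ty+\sigma_tz$, where $z\sim\mathcal N(0,I)$, $\alpha_t^2+\sigma_t^2=1$, and $\alpha_t$ is decreasing. The denoiser is $\bar y(x,t)=\mathbb E[y\mid x_t=x]$.

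Write $\alpha,\sigma$ for the values at $t=1-\varepsilon$, and assume $0<\alpha^2\le1/2$. Put
$$\gamma=\alpha^2/\sigma^2,\qquad A=\sqrt{\gamma d}\le\sqrt d,\qquad C=\tfrac d2\log(1+\gamma).$$
We often rescale images as $a=\sqrt\gamma\,y$, so that $|a|\le A$, and keep the name $\mu$ for their law. If $\varphi_a$ is the density of $\mathcal N(a,I)$, then $x_{1-\varepsilon}/\sigma$ has density $p=\mathbb E_a\varphi_a$.

A **network of accuracy $\eta$** is a Borel function $\hat y$ such that
$$|\hat y(x,t)-\bar y(x,t)|\le\eta\qquad\text{for all }x\in\mathbb R^d,\ 0<t\le1-\varepsilon. \tag{1}$$

An **$(S,Q)$-repair with error $\delta$** is a randomized algorithm that reads a string in $\{0,1\}^S$, called the module, and makes at most $Q$ adaptive evaluations of $\hat y$. For every $\mu$ and every network satisfying (1), some module must make its output law $\delta$-close in total variation to the law of $x_{1-\varepsilon}$. The module may depend arbitrarily on $\mu$ and $\hat y$, and computation is free. Let $Q^*(S)$ be the least possible $Q$.

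Write $\cos(x,a)$ for the cosine of the angle between two vectors. For $|a|=A$, define
$$\lambda(s)=\min_{-1\le c\le1}\Big\{\Pr[\cos(a+z,a)<c]+s\Pr[\cos(z,a)\ge c]\Big\}. \tag{2}$$
This function is increasing, at most $1$, and satisfies $\lambda(ks)\le k\lambda(s)$ for $k\ge1$.

Logarithms are natural. Constants in $O(\cdot)$, $\lesssim$, $\asymp$ and $\operatorname{poly}(\cdot)$ are absolute. For a measure or density $\nu$, we write $\nu(f)=\int f\,d\nu$.

### 3.2 Cost estimation

**Theorem 1 (Memory–Query Tradeoff).** *There is an absolute constant $c_0>0$ such that, for all integers $S\ge0$, all $0<\delta\le1/2$ and all $0<\eta\le c_0(\delta/d)^2$,*
$$\frac1{\operatorname{poly}(d/\eta)\,\lambda(S+1)}\ \le\ Q^*(S)+1\ \le\ \frac{\operatorname{poly}(d/\delta)}{\lambda(S+1)}.$$

The two inequalities are Propositions 2 and 4. When $\eta$ is inverse polynomial in $d$, they differ by a polynomial factor.

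To make the exponent explicit, define for $0\le c\le\alpha$
$$G(c)=\tfrac12\Big(\sqrt\gamma\,c+\sqrt{\gamma c^2+4}\Big),\qquad I(c)=-\tfrac12\log(1-c^2),$$
$$E(c)=I(c)+\tfrac\gamma2-\tfrac12\sqrt\gamma\,c\,G(c)-\log G(c).$$
Here $E(c)$ is Shannon's sphere-packing exponent $E_{\rm sp}$ at rate $I(c)$ [16].

**Proposition 1 (The Exponent).** *For $0\le\log s\le C$, there is a unique $c_s\in[0,\alpha]$ with $I(c_s)-E(c_s)=(\log s)/d$, and*
$$\log\frac1{\lambda(s)}=d\,E(c_s)+O(\log d).$$
*For $\log s\ge C$, the left side is $O(\log d)$. For all $s\ge1$,*
$$\log\frac1{\lambda(s)}=\frac{(C-\log s)_+^2}{4C}+O(\gamma C+\log d). \tag{3}$$

In other words, the optimal curve is given to leading order by
$$\tfrac1d\log Q=E_{\rm sp}\big(\tfrac1d\log(SQ)\big).$$

### 3.3 The obstruction at $t=1$

**Proposition 2 (Lower Bound).** *For $0<\eta\le1$, every $(S,Q)$-repair with error $1/2$ satisfies*
$$Q+1\ge\frac1{\operatorname{poly}(d/\eta)\,\lambda(S+1)}.$$

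The hard distribution puts mass $9/10$ on random images of maximal norm, with somewhat more images than the module has bits. The remaining mass is spread over concentric spheres. Unless a query points toward a particular image, these spheres dominate that image's posterior weight. The network can then replace the unseen images by their average and still satisfy (1).

The bound also applies to sampling $x_t$ for any $t<1-\varepsilon$, including the clean image, because adding noise turns such a sample into $x_{1-\varepsilon}$.

### 3.4 HubStep

Integrating the network along a segment gives an approximation $\hat p$ of $p$, known up to normalization. A local chain for $\hat p$ can be slow, because it must cross between distant modes. We connect the modes through a common hub.

Let $q$ be the density of a vector with uniform direction and an independent, exponentially distributed length of mean $\sqrt d$. For $w>0$, set
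$$\nu=\hat p+wq.$$
Let $P$ be the following chain, which is reversible for $\nu$:

- With probability $1/2$, stay.
- With probability $1/4$, take a Metropolis step with proposal $\mathcal N(x,I/d)$.
- With probability $1/4$, take a Metropolis–Hastings step with an independent proposal from $q$.

**Proposition 3 (Counting Slow Modes).** *There is an absolute constant $c_1>0$ with the following property. If $p/2\le\hat p\le2p$ and $s\ge1$ is an integer, then the spectral subspace of $I-P$ in $L^2(\nu)$ for the interval*
$$\big[0,\ c_1\min(w,1)\,d^{-3/2}\lambda(s)\big]$$
*has dimension at most $s$.*

The module therefore only has to set $s$ coefficients approximately right, and random training images do this.

> **Algorithm 1: Building the module**
> 1. Draw $n=\lceil s/\delta^2\rceil$ images $a_1,\dots,a_n\sim\mu$, and store each to accuracy $\delta$.
> 2. Store an integer $j$ such that $w=2^j(2\pi)^{d/2}p(0)\in[\delta,2\delta]$.

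> **Algorithm 2: Sampling with HubStep**
> 1. Choose $i$ uniformly, and draw $x\sim\mathcal N(a_i,I)$.
> 2. Run $P$ for $T=\lceil4(d+\log(1/\delta))/\kappa\rceil$ steps, where $\kappa=c_1\delta d^{-3/2}\lambda(s)$.
> 3. Pass $x_{1-\varepsilon}=\sigma x$ to the existing sampler.

For $s=1$, Proposition 3 gives a spectral gap. The chain can then start from $q$ and find $w$ by repeated halving, so no module is needed.

**Proposition 4 (Upper Bound).** *Under the assumptions of Theorem 1, these procedures give an $(S,Q)$-repair with error $\delta$ and $Q\le\operatorname{poly}(d/\delta)/\lambda(S+1)$. They query the network only at time $1-\varepsilon$.*

## 4. Consequences

In Sections 4.1 and 4.2, the error $\delta$ is fixed and $\eta$ is inverse polynomial in $d$, as in Theorem 1.

### 4.1 Training-free repair

Taking $S=0$ gives
$$\log(Q^*(0)+1)=(1+O(\gamma))\,\frac{\gamma d}{8}+O(\log d).$$
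For small $\gamma$, polynomial training-free repair is therefore possible exactly when $\gamma=O((\log d)/d)$.

For scale, Stable Diffusion has $\gamma=0.004682$ and $d=4\cdot64^2$ [4], so $C\approx38.3$ and $C/4\approx9.6$. Both numbers quadruple when the side length doubles. They describe only the exponential term, and our polynomial factors are large at this size.

### 4.2 Size of the module

Fix $\alpha$ and let $d\to\infty$. Repair with $e^{o(d)}$ evaluations is possible if and only if $\log S\ge(1-o(1))C$. This is the same exponent that suffices with no network at all [18].

In particular, no polynomial-size module with polynomially many network calls makes the first step correct for all data, whatever its architecture or training. The empirical success of small modules [1, 4] must rely on structure in natural images, or on a weaker goal such as correcting brightness.

### 4.3 Effect of the accuracy assumption

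Uniform accuracy strengthens the lower bound, but is a real assumption in the upper bound. It cannot be replaced by mean-square accuracy.

**Proposition 5 (Mean-Square Accuracy).** *Replace (1) by $\mathbb E|\hat y(x_t,t)-\bar y(x_t,t)|^2\le\eta^2\le1$ for all $0<t\le1-\varepsilon$. If the integer $N$ satisfies $400d\,\lambda(100N)\le\eta^2$, then every repair with error $1/2$ has $S\ge N/3$, however many queries it makes.*

For fixed $\alpha$ and inverse polynomial $\eta$, this forces $S\ge e^{(1-o(1))C}$. The cause is the known insensitivity of scores to mixture weights [19].

## 5. Conclusion

We determined, up to polynomial factors, the memory and the number of network evaluations needed to supply the missing first step of a diffusion model. The tradeoff is governed by the sphere-packing exponent of the channel at the last trained time. Stored training images form an optimal module, and HubStep uses them optimally. The results are worst-case and treat the network as a black box. They do not identify the sharp cost when the network error is exponentially small.

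# Supplementary Material

## A. Proofs

We use four known facts.

**(F1) Gaussian isoperimetry.** A ball of standard Gaussian measure $m$ has Gaussian perimeter at least $\Phi'(\Phi^{-1}(m))$, where $\Phi$ is the normal distribution function. This exceeds $0.3$ when $m\in[0.3,0.7]$.

**(F2) Grünbaum's inequality.** A real random variable with a log-concave density is at most its mean with probability at least $1/e$.

**(F3) Metropolis gap [20].** Random-walk Metropolis for $\mathcal N(a,I)$ with proposal $\mathcal N(x,I/d)$ has spectral gap $\gtrsim1/d$.

**(F4) Relative VC bound [21, Section 5.1].** Let $U_N$ be the empirical law of $N\ge2$ independent samples from $U$. With probability at least $1/2$, every set $B$ in a class of VC dimension $V\ge1$ satisfies
$$|U_N(B)-U(B)|\le\sqrt{\zeta U(B)}+\zeta,\qquad\text{where }\zeta\asymp V(\log N)/N.$$

Let $\chi$ be the density of $|z|$. Let $\omega(c)\asymp\sqrt d\,(1-c^2)^{(d-3)/2}$ be the density of the cosine between $z$ and a fixed vector. Let $h_b$ be the probability density on $(0,\infty)$ proportional to $r^{d-1}e^{-(r-b)^2/2}$. For $0\le\rho\le A$, put
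$$g_\rho(c)=\mathbb E\,e^{|z|\rho c-\rho^2/2},\qquad g=g_A.$$
These functions are continuous and nondecreasing in $c$, and
$$\chi(r)\,e^{r\rho c-\rho^2/2}=g_\rho(c)\,h_{\rho c}(r). \tag{4}$$
For $|a|=\rho$, the variable $\cos(a+z,a)$ has density $g_\rho\omega$. Hence
$$\lambda(s)=\int_{-1}^1\min(g,s)\,\omega\,dc. \tag{5}$$

**Lemma 1.** *Let $|b|\le\sqrt d$, and let $r_b$ be the mode of $h_b$. Then $h_b(r)\le\min(2.4,\ 21e^{-r/\sqrt d})$ for all $r$, and $h_b\gtrsim1$ on $[r_b,r_b+1]$.*

**Proof.** The mode solves $(d-1)/r_b=r_b-b$, so $r_b=\frac12\big(b+\sqrt{b^2+4(d-1)}\big)$. Both $r_b$ and $r_b-b$ are at most $2\sqrt d$. Therefore
$$\frac{d-1}{r_b^2}=\frac{(r_b-b)^2}{d-1}\le8.$$
It follows that $-(\log h_b)''$ is at least $1$ everywhere and at most $9$ on $[r_b,\infty)$. Thus
$$h_b(r)\le h_b(r_b)e^{-(r-r_b)^2/2}\ \text{ for all }r,\qquad h_b(r)\ge h_b(r_b)e^{-9(r-r_b)^2/2}\ \text{ for }r\ge r_b.$$
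Integration gives $1/\sqrt{2\pi}\le h_b(r_b)\le6/\sqrt{2\pi}<2.4$. Finally, $-u^2/2\le1/(2d)-u/\sqrt d$ for every real $u$, so
$$h_b(r)\le2.4\,e^{1/6+2}e^{-r/\sqrt d}\le21e^{-r/\sqrt d}.\qquad\square$$

**Lemma 2.** *Put $D_0=21\sqrt d$. For all $|a|\le A$ and $s\ge1$,*
$$\int\min(\varphi_a,\ D_0s\,q)\,dx\ge\lambda(s).$$

**Proof.** For $a=0$, Lemma 1 gives $\varphi_0\le D_0q$, so the integral is $1$.

Let $\rho=|a|>0$. Since $g_\rho(-1)<1$, we can choose $c_*$ with $g_\rho(c_*)=s$, unless $g_\rho(1)<s$. In that case take $c_*=1$. Define
$$q_a(x)=\varphi_0(x)\,e^{|x|\rho c_*-\rho^2/2}/g_\rho(c_*).$$
This is a rotation-invariant probability density with radial law $h_{\rho c_*}$. By Lemma 1, $q_a\le D_0q$. Moreover,
$$\varphi_a(x)/q_a(x)=g_\rho(c_*)\,e^{|x|\rho(\cos(x,a)-c_*)}.$$
If $g_\rho(1)<s$, then $\varphi_a\le sq_a$ everywhere and the integral is $1$. Otherwise,
$$\int\min(\varphi_a,sq_a)\,dx=\Pr[\cos(a+z,a)<c_*]+s\Pr[\cos(z,a)\ge c_*].$$
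Lengthening $a$ to norm $A$ increases $\cos(a+z,a)$ for every $z$. So the right side is at least $\lambda(s)$. $\square$

Let $U$ be uniform on the sphere of radius $A$. Put $J=\lceil2\sqrt d\rceil$ and $D=8(J+1)$. Let $\pi$ be the equal mixture of the uniform laws on the spheres of radii $\rho_j=jA/J$, for $0\le j\le J$.

**Lemma 3.** *Let $s\ge1$ satisfy $\lambda(s)<1/25$. Define*
$$K(v)=\{u:\ |u|=A,\ g(\cos(v,u))>s\},\qquad K(0)=\emptyset.$$
*Let $f(a)=e^{\langle v,a\rangle-\tau|a|^2/2}$, with $v\in\mathbb R^d$ and $\tau\ge1$. If $|u|=A$ and $u\notin K(v)$, then $f(u)\le Ds\,\pi(f)$.*

**Proof.** Since $u$ has maximal norm, $f(u)/\pi(f)$ is nonincreasing in $\tau$. We may take $\tau=1$. The case $v=0$ follows from $\pi(f)\ge1/(J+1)$. Otherwise put $r=|v|$ and $c=\cos(v,u)$, so that $g(c)\le s$.

The average of $f$ on the sphere of radius $\rho$ is
$$Z_\rho(r)=\int e^{r\rho c'-\rho^2/2}\,\omega(c')\,dc',$$
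and $\pi(f)\ge Z_{\rho_j}(r)/(J+1)$ for every $j$. For $|a|=\rho$, the variable $|a+z|$ has density $\chi Z_\rho$. Call its distribution function $F_\rho$. This density is the Gaussian perimeter of a ball, so (F1), (4) and Lemma 1 give, for every $c'$,
$$\frac{e^{rAc'-A^2/2}}{Z_\rho(r)}\le\frac{2.4\,g(c')}{\chi(r)Z_\rho(r)}\le8g(c')\qquad\text{whenever }F_\rho(r)\in[0.3,0.7]. \tag{6}$$
Let $r_0$ and $r_1$ be the medians of $F_0$ and $F_A$.

*Case $r_0\le r\le r_1$.* We have $F_0(r)\ge1/2\ge F_A(r)$. Unit Gaussians whose centers are at most $1/2$ apart differ by at most $0.2$ in total variation. Thus some $F_{\rho_j}(r)$ lies in $[0.3,0.7]$, and (6) proves the claim.

*Case $r<r_0$.* Use $Z_0=1$. If $c\le0$, then $f(u)\le1$. If $c>0$, then $f(u)\le e^{r_0Ac-A^2/2}\le8g(c)$ by (6).

*Case $r>r_1$.* Put $\psi_r(c')=e^{rAc'-A^2/2}/Z_A(r)$, and let $m(r)$ be the mean of the log-concave probability density $\psi_r\omega$. The function $m$ is increasing, and
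$$\partial_r\log\psi_r(c)=A\,(c-m(r)).$$
If $c>m(r_1)$, then $g\le s$ on $[-1,m(r_1)]$. By (5), (6) and (F2), this would give
$$\lambda(s)\ge\frac18\int_{-1}^{m(r_1)}\psi_{r_1}\omega\ge\frac1{8e}>\frac1{25}.$$
Hence $c\le m(r_1)$, and $f(u)/Z_A(r)=\psi_r(c)\le\psi_{r_1}(c)\le8g(c)$. $\square$

**Lemma 4.** *Let $u_1,\dots,u_N$ be independent with law $U$. A randomized procedure adaptively names a bounded number of sets. After each one, it learns the indices and values of the points in that set. If the union of the sets always has measure at most $\varrho<1$, then the procedure finds at least $N/4$ points with probability at most $2^N\varrho^{N/4}$.*

**Proof.** Let $\varrho_k$ be the measure examined after $k$ steps. Given the history, the unfound points are independent and uniform on the unexamined region.

Fix a set $\mathcal I$ of indices, and let $M_k$ be a product over $i\in\mathcal I$. The factor for $i$ is $1$ if $u_i$ has been found, and $(\varrho-\varrho_k)/(1-\varrho_k)$ otherwise. For an unfound point, the next factor has conditional mean
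$$\frac{\varrho_{k+1}-\varrho_k}{1-\varrho_k}+\frac{1-\varrho_{k+1}}{1-\varrho_k}\cdot\frac{\varrho-\varrho_{k+1}}{1-\varrho_{k+1}}=\frac{\varrho-\varrho_k}{1-\varrho_k}.$$
So $M_k$ is a nonnegative martingale, and all of $\mathcal I$ is found with probability at most $M_0=\varrho^{|\mathcal I|}$. Sum over the sets of size $\lceil N/4\rceil$. $\square$

### Proof of Proposition 1

Put $\ell=I-E$. Since $G^2-1=\sqrt\gamma\,cG$, we have
$$\ell(c)=\log G-\tfrac12(G^2-1)+\sqrt\gamma\,cG-\tfrac\gamma2,\qquad\ell'(c)=\sqrt\gamma\,G>0.$$
Also $\ell(0)=-\gamma/2$, $G(\alpha)=\sqrt{1+\gamma}$, and $\ell(\alpha)=I(\alpha)=C/d$. Thus $c_s$ exists and is unique.

For $0<c<\alpha$, the inequality $I'(c)<\ell'(c)$ is equivalent to $cG<\sqrt\gamma$. This holds because $cG$ increases to $\sqrt\gamma$ at $c=\alpha$. So $E$ decreases strictly to $E(\alpha)=0$.

For $c\in[0,\alpha]$, the point $r=G(c)\sqrt d$ lies in $[r_{Ac},r_{Ac}+1]$. Lemma 1 gives $h_{Ac}(r)\asymp1$ and $\chi(r)\asymp G^de^{-d(G^2-1)/2}$. By (4),
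$$g(c)\asymp e^{d\ell(c)}.$$
On the same range, $\omega(c)\asymp\sqrt d\,e^{-dI(c)}$.

Split (5) at $0$ and $c_s$. Since $g(0)=e^{-dE(0)}$ and $E$ is decreasing,
$$\lambda(s)\le g(0)+\int_0^{c_s}g\omega+s\,\omega(c_s)\lesssim\sqrt d\,e^{-dE(c_s)}.$$
Integrating only over $[c_s,\ c_s+1/(10d)]$ gives $\lambda(s)\gtrsim d^{-1/2}e^{-dE(c_s)}$. This proves the first claim. The second follows by monotonicity of $\lambda$.

Finally, uniformly on $[0,\alpha]$,
$$I(c)=c^2/2+O(\gamma^2),\qquad\ell(c)=\sqrt\gamma\,c-\gamma/2+O(\gamma^2).$$
Solving for $c_s$ gives
$$E(c_s)=\frac{(\gamma/2-(\log s)/d)^2}{2\gamma}+O(\gamma^2).$$
Now $C/d=\gamma/2+O(\gamma^2)$ and $C/d\asymp\gamma$ yield (3). $\square$

### Proof of Proposition 2

Put $s=S+1$. We may assume $\lambda(s)<1/25$, since otherwise the claim is trivial. By Jensen's inequality, $\int g^2\omega\le e^{A^2}\le e^d$. Hence
$$1-\lambda(s)\le\int_{g>s}g\omega\le e^d/s,$$
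and so $s\le2e^d$.

Take $N=\lceil c_2\,s\,d^4\eta^{-3}\rceil$, where $c_2$ is a large absolute constant. Then $N>S+2$ and $\log N\lesssim d+\log(1/\eta)$. Draw $u_1,\dots,u_N$ independently from $U$, with empirical law $U_N$. In rescaled coordinates, set
$$\mu=\tfrac1{10}\pi+\tfrac9{10}U_N.$$

**Step 1: the network.** For a query $(x,t)$, the exact answer is $\mu(yf)/\mu(f)$, where $y=a/\sqrt\gamma$ and $f$ has the form in Lemma 3, with
$$v=\frac{\alpha_tx}{\sigma_t^2\sqrt\gamma},\qquad\tau=\frac{\alpha_t^2}{\sigma_t^2\gamma}\ge1.$$
Write $K=K(v)$, and define
$$\mu'=\tfrac1{10}\pi+\tfrac9{10}\big(U_N|_K+U|_{K^c}\big),\qquad\hat y(x,t)=\frac{\mu'(yf)}{\mu'(f)}.$$
This answer depends only on the points $u_i$ that lie in $K$.

**Step 2: its accuracy.** Intersections of three half-spaces have VC dimension $O(d)$. Call the sample *good* if the conclusion of (F4) holds for this class, with $\zeta\asymp d(\log N)/N$. Our choice of $N$ ensures $\zeta s\le1$.

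Fix a good sample and any query. Put $L=f/\pi(f)$. Then $U(L)\le J+1\le D$, and $L\le Ds$ on $K^c$ by Lemma 3. If $\beta$ is an affine function with values in $[0,1]$ on the sphere, then
$$\beta L\mathbf 1_{K^c}=\int_0^1\!\!\int_0^{Ds}\mathbf 1_{\{\beta>b\}\cap\{L>l\}\cap K^c}\,dl\,db.$$
On the sphere, each set in the integrand is an intersection of three half-spaces. By (F4) and Cauchy–Schwarz,
$$|(U_N-U)(\beta L\mathbf 1_{K^c})|\le\sqrt{\zeta Ds\,U(L)}+\zeta Ds\le2D\sqrt{\zeta s}.$$
Apply this with $\beta=1$, and with $\beta=\frac12(1+\langle e,y\rangle/\sqrt d)$ for unit vectors $e$. We have $\mu'(L)\ge1/10$, $|\bar y|\le\sqrt d$, and
$$\hat y-\bar y=\frac{(\mu'-\mu)(yL)-\bar y\,(\mu'-\mu)(L)}{\mu'(L)}.$$
It follows that
$$|\hat y-\bar y|\le72\sqrt d\,D\sqrt{\zeta s}\lesssim\sqrt{d^3s(\log N)/N}.$$
For large $c_2$, this is at most $\eta$. Thus (1) holds for every good sample.

**Step 3: a repair must reach many images.** Let $B_i=\{x:u_i\in K(x)\}$. By (5),
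$$\varphi_{u_i}(B_i)\ge1-\lambda(s)\ge0.9,\qquad U(K(x))\le\lambda(s)/s. \tag{7}$$
Fix a good sample and a successful module. Let $\mathsf R$ be the law of the output divided by $\sigma$, and let
$$\mathcal I=\{i:\mathsf R(B_i)<1/(10N)\}.$$
The union of $B_i$ over $i\in\mathcal I$ has $\mathsf R$-mass at most $0.1$ and $p$-mass at least $0.81|\mathcal I|/N$. The total variation error is at most $1/2$, so $|\mathcal I|\le3N/4$.

Consequently, $n=\lceil10N\log(2N)\rceil$ independent runs hit every $B_i$ with $i\notin\mathcal I$, with probability at least $1/2$.

**Step 4: removing the module.** Guess the module uniformly, and run the repair $n$ times. Answer each query by examining its set $K(v)$. For each output $x$, also examine $K(x)$.

By Steps 2 and 3, this procedure finds at least $N/4$ points with probability at least $2^{-S-2}$. By (7), it examines measure at most
$$\varrho=n(Q+1)\lambda(s)/s.$$
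If $\varrho\le2^{-8}$, Lemma 4 bounds its success probability by $2^{-N}<2^{-S-2}$, a contradiction. Therefore
$$Q+1>\frac{s}{256\,n\,\lambda(s)}.$$
Since $n/s\le\operatorname{poly}(d/\eta)$, the proof is complete. $\square$

### Proof of Proposition 3

Write $\|\cdot\|$ for the norm of $L^2(\nu)$, without normalizing $\nu$. Put $\mathcal E(f)=\langle f,(I-P)f\rangle$ and $\lambda=\lambda(s)$.

If $k$ is the density of $\mathcal N(0,I/d)$, the random-walk step has Dirichlet form
$$\tfrac12\iint k(x-x')\min(\nu(x),\nu(x'))\,(f(x)-f(x'))^2\,dx\,dx'.$$
Here
$$\min(\nu(x),\nu(x'))\ge\tfrac12\mathbb E_a\min(\varphi_a(x),\varphi_a(x')).$$
For the independence step, the corresponding weight is
$$\min(\nu(x)q(x'),\ \nu(x')q(x))\ge w\,q(x)q(x').$$
By (F3), there is $\kappa_0\asymp1/d$ such that
$$\mathcal E(f)\ge\kappa_0\big(\mathbb E_a\operatorname{Var}_{\varphi_a}f+w\operatorname{Var}_qf\big). \tag{8}$$

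Let $\theta_a$ be $\min(\varphi_a,D_0sq)$, normalized to have mass one. Lemma 2 gives
$$\theta_a\le\varphi_a/\lambda,\qquad\theta_a\le D_0s\,q/\lambda. \tag{9}$$
The first bound implies $(\varphi_a(f)-\theta_a(f))^2\le\lambda^{-1}\operatorname{Var}_{\varphi_a}f$. Hence
$$p(f^2)\le\frac3\lambda\,\mathbb E_a\operatorname{Var}_{\varphi_a}f+2\,\mathbb E_a\theta_a(f)^2.$$
If $q(f)=0$, we obtain from (8) that
$$\|f\|^2\le2p(f^2)+w\operatorname{Var}_qf\le\frac{6\,\mathcal E(f)}{\kappa_0\lambda}+4\,\mathbb E_a\theta_a(f)^2. \tag{10}$$

Set $\kappa'=\kappa_0\lambda\min(w,1)/(16D_0)$. Let $H$ be the spectral subspace of $I-P$ for $[0,\kappa']$, and let $H_0=\{f\in H:q(f)=0\}$. Every $f\in H_0$ has $\mathcal E(f)\le\kappa'\|f\|^2$, so (10) gives
$$\|f\|^2\le8\,\mathbb E_a\theta_a(f)^2. \tag{11}$$
On the other hand, (8) and the second bound in (9) give, for every $a$,
$$\theta_a(f)^2\le\frac{D_0s}\lambda\operatorname{Var}_qf\le\frac{D_0s\,\kappa'}{\lambda\kappa_0w}\|f\|^2\le\frac s{16}\|f\|^2.$$
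Thus the linear functional $\theta_a$ has squared norm at most $s/16$ on $H_0$.

For any orthonormal $f_1,\dots,f_m\in H_0$, Bessel's inequality gives $\sum_i\theta_a(f_i)^2\le s/16$. Summing (11) over these functions yields $m\le s/2$. Therefore $\dim H\le\lfloor s/2\rfloor+1\le s$. $\square$

### Proof of Proposition 4

We assume $\delta\le1/10$ and obtain error $O(\delta)$. Rescaling $\delta$ by an absolute constant then gives the statement.

**Step 1: evaluating the density.** Put $m(x)=\sqrt\gamma\,\bar y(\sigma x,1-\varepsilon)$. Then $\nabla\log p(x)=m(x)-x$, so
$$\log\frac{p(x)}{p(0)}=-\frac{|x|^2}2+\int_0^1\langle m(ux),x\rangle\,du.$$
The integrand is bounded in absolute value by $A|x|$. It is nondecreasing, because its derivative is a posterior variance. A Riemann sum with $k$ network evaluations therefore has error at most $2A|x|/k+\eta|x|$.

Let $R$ be a large absolute multiple of $\sqrt d\,(d+\log(1/\delta))$, and take $k=\lceil4AR/\delta\rceil$. For small $c_0$, the error is at most $\delta$ on $|x|\le R$. This defines $\hat p$ on that ball, and the algorithm can evaluate $\hat p/p(0)$ there.

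For the analysis, set $\hat p=p$ outside the ball, so that $e^{-\delta}\le\hat p/p\le e^\delta$ everywhere. The actual algorithm outputs $0$ if it ever needs a value outside the ball. Step 4 bounds the probability of this event.

To run $P$, the algorithm also needs the ratio $w/p(0)$. Note that
$$e^{-d/2}\le(2\pi)^{d/2}p(0)\le1. \tag{12}$$

**Step 2: with a module.** Algorithm 1 supplies this ratio. Ignore rounding for now, and put
$$p_n=\frac1n\sum_i\varphi_{a_i},\qquad\xi=\frac{p_n-p}{\nu}.$$
By convexity of $u\mapsto1/u$,
$$\mathbb E\|\xi\|^2\le2\,\mathbb E_{a,a'}\int\varphi_a^2/\varphi_{a'}=2\,\mathbb E_{a,a'}e^{|a-a'|^2}\le2e^{4d}.$$
For any fixed unit vector $f\in L^2(\nu)$,
$$\mathbb E\langle\xi,f\rangle^2\le p(f^2)/n\le2/n.$$
The lazy chain has nonnegative spectrum, so Proposition 3 gives
$$\mathbb E\|P^T\xi\|^2\le\frac{2s}n+2e^{4d-2\kappa T}\le4\delta^2.$$
By reversibility and Cauchy–Schwarz, $\mathbb E\|(p_n-p)P^T\|_1=O(\delta)$. Also $\|p-\nu\|_1=O(\delta)$ and $\nu P=\nu$. Hence
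$$\mathbb E\|p_nP^T-p\|_1=O(\delta).$$

**Step 3: without a module.** Take $s=1$, and start with $w/p(0)=2e^{d/2}(2\pi)^{d/2}$. By (12), this means $2\le w\le2e^{d/2}$. Write $Z=\int\hat p\in[e^{-\delta},e^\delta]$ and $\bar\nu=\nu/(Z+w)$.

As long as $w\ge\delta$, the chain has spectral gap at least $\kappa$, and $q\le(3/\delta)\bar\nu$. A run of length $T$ started from $q$ is then within $\delta/2$ of $\bar\nu$ in total variation.

The hub weight $w/(Z+w)$ is the $\bar\nu$-mean of the computable function $wq/\nu\in[0,1]$. Using $\operatorname{poly}(d/\delta)$ independent runs, estimate it within $\delta$, with failure probability at most $\delta^2/d$. If the estimate exceeds $5\delta$, halve $w$ and repeat. Otherwise, output the result of one more run.

Suppose all estimates are correct. Halving occurs only when $w>4\delta Z\ge2\delta$, so $w\ge\delta$ is maintained. The procedure therefore stops within $O(d+\log(1/\delta))$ stages, and we cap it at that number. At stopping, the hub weight is at most $6\delta$, so $\bar\nu$ is $O(\delta)$-close to $p$. The probability of any incorrect estimate is $O(\delta)$.

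**Step 4: staying in the ball.** In Step 2, the initial law averaged over the stored images is $p$. In Step 3, it is $q$. When $w\ge\delta$, both are at most $O(1/\delta)\,\bar\nu$, and the chain preserves this domination.

Each state or proposal therefore leaves the ball with probability at most $O(1/\delta)\,e^{-\Omega(R/\sqrt d)}$. By (5), $\lambda(s)\ge g(0)/2\ge e^{-d/2}/2$, so the total number of steps is $e^{O(d+\log(1/\delta))}$. Our choice of $R$ makes the total escape probability $O(\delta)$.

**Step 5: counting resources.** In Step 2, fix images for which the mixing error and the escape probability are both $O(\delta)$. Rounding the images changes the initial law by at most $\delta$. By (12), the whole module occupies at most $sB$ bits, for an integer $B\asymp\delta^{-2}d\log(d/\delta)$.

If $S\ge B$, use Step 2 with $s=\lfloor S/B\rfloor$. Otherwise use Step 3, with $s=1$. In both cases $S+1\le2Bs$, so $\lambda(s)\ge\lambda(S+1)/(2B)$. Each step costs at most $k$ evaluations, which gives
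$$Q\le\frac{\operatorname{poly}(d/\delta)}{\lambda(S+1)}.\qquad\square$$

### Proof of Proposition 5

Draw $100N$ independent uniform images on the sphere $|y|=\sqrt d$. Decode a noisy image by choosing the codeword closest to it in angle. For any $c$, an error requires that the true codeword has cosine below $c$, or that another has cosine at least $c$. By (2), some fixed codebook has average error at most $\lambda(100N)$ at time $1-\varepsilon$. The same bound holds at earlier times, because this decoder is optimal and noise can be added to an observation.

Let $\hat y$ be this decoder. Split the codebook into $N$ groups of $100$, choose one word from each group, and let $\mu$ be uniform on the chosen words. For every such choice, the decoding error is at most $100\lambda(100N)\le0.1$. Moreover,
$$\mathbb E|\hat y-\bar y|^2\le\mathbb E|\hat y-y|^2\le400d\,\lambda(100N)\le\eta^2.$$
So one network is valid for all these distributions, and the repair has at most $2^S$ possible output laws.

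Fix one output law, and let $\pi_{ij}$ be the probability that it decodes to word $j$ of group $i$. If it has error at most $1/2$ for the choice $(j_1,\dots,j_N)$, then
$$\sum_i\min(\pi_{ij_i},\ 1/N)\ge0.4.$$
For a uniformly random choice, the summands are independent, lie in $[0,1/N]$, and have total mean at most $0.01$. By Hoeffding's inequality, this event has probability at most $e^{-0.3N}$. Covering all choices requires $2^Se^{-0.3N}\ge1$, and hence $S\ge N/3$. $\square$
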